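# UNIQUENESS OF MIXTURE ESTIMATORS UNDER UNEQUAL SCALES: THE NORMAL AND THE CAUCHY

Claude

*Autonomous unpublished manuscript*

The maximum likelihood estimator of a mixing distribution on a univariate normal mean is unique for every sample when the observations have a common known variance. This paper asks what remains true when the known scales differ. In the normal family any inequality of variances permits nonuniqueness. For every $\varepsilon>0$ there is a sample, with ties allowed, which has two variances in the ratio $1+\varepsilon$, at most $50(1+1/\varepsilon)$ distinct observations, and a continuum of estimators. Conversely, if there are $K$ distinct observations with variances within a factor $1+\varepsilon$, the estimator is unique provided $\varepsilon K\log K$ is below an absolute constant. For small $\varepsilon$ the critical value of $K$ is therefore of order $1/\varepsilon$, up to a logarithm. In the Cauchy location family, which is not totally positive, the estimator is unique for every sample and every choice of known scales.

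*AMS subject classifications.* Primary 62G05; secondary 41A55, 52A20.
*Key words and phrases.* Mixture, maximum likelihood, uniqueness, heteroscedasticity, Gaussian quadrature.

## 1. Introduction.

Lindsay (1983a) observed that his geometric theory of the mixture likelihood still applies when the density changes from one observation to the next in a known way. His proof of uniqueness for the normal family, however, uses total positivity, and so requires a common variance. Our question is whether the conclusion requires it too, and whether uniqueness for all samples can hold for a smooth family without total positivity.

Let $g$ be the standard normal or the standard Cauchy density. Given real observations $x_1,\dots,x_n$ with known scales $\sigma_1,\dots,\sigma_n>0$, an *estimator* will mean a maximizer of

$$L(Q)=\prod_{i=1}^n\int\frac1{\sigma_i}\,g\Big(\frac{x_i-\theta}{\sigma_i}\Big)\,dQ(\theta)$$

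over all probability measures $Q$ on $\mathbb R$. The normal case is the usual empirical Bayes model for estimates reported with standard errors.

The two families behave in opposite ways. In the normal family, two different variances always suffice for nonuniqueness, however close they are (Theorem 8.1). If their ratio is $1+\varepsilon$, the number of distinct observations needed is of order $1/\varepsilon$, up to a logarithm (Theorem 5.1 and Corollary 8.2). In the Cauchy family the estimator is always unique (Theorem 3.1). This reverses the situation for a single location parameter, where the normal likelihood is unimodal and the Cauchy likelihood need not be (Reeds, 1985).

Uniqueness for every sample was proved by Simar (1976) for Poisson mixtures and by Jewell (1982) for exponential mixtures. Lindsay (1983a, b) and Lindsay and Roeder (1993) treated exponential families and totally positive kernels. Soloff, Guntuboyina and Sen (2025) found a *bivariate* normal sample with many estimators. It has three observations and four possible support points, so the dependence is forced by counting; that mechanism is not available on the line (Corollary 4.2). Wang (2026) proved that, for fixed known covariances, the normal estimator is unique for Lebesgue almost every sample. His theorem leaves open whether there are any exceptional samples on the line. For the Cauchy family, the nearest result known to us is that of Copas (1975) on the unimodality of the two-parameter likelihood.

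## 2. Contact points and the likelihood.

Let $(y_k,\sigma_k)$, $k=1,\dots,K$, be the distinct pairs in the sample, with multiplicities $n_k$. These pairs are what we call the distinct observations. Write $f_{k\theta}=\sigma_k^{-1}g((y_k-\theta)/\sigma_k)$ and $\mathbf f_\theta=(f_{1\theta},\dots,f_{K\theta})$, and let $\mathbf f_Q=\int\mathbf f_\theta\,dQ(\theta)$.

We use Theorems 3.1 and 4.1 of Lindsay (1983a), applied to the closure of the curve $\{\mathbf f_\theta\}$. The closure adds only the origin, which receives no mass. Estimators exist, and they all have the same vector $\hat{\mathbf f}$. A measure $Q$ is an estimator if and only if

$$D(\theta;Q)=\sum n_k\{f_{k\theta}/f_{kQ}-1\}\le0\quad\text{for all }\theta,$$

and it is then carried by the zeroes of $D$.

For a vector $\mathbf w$ with positive entries, put

$$F(\theta)=1-\langle\mathbf w,\mathbf f_\theta\rangle .\tag{2.1}$$

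If $F\ge0$, the zeroes of $F$ will be called *contact points*. They are the parameter values at which the likelihood curve touches the hyperplane $\langle\mathbf w,\mathbf z\rangle=1$. Since $F$ is analytic and tends to 1 at infinity, they are finite in number, and each has even order.

**LEMMA 2.1.** (a) *For a given sample let $w_k=n_k/(n\hat f_k)$. Then $F\ge0$, and the estimator is unique if the vectors $\mathbf f_\theta$ at the contact points are linearly independent.*

(b) *Let $\mathbf w$ be any positive vector with $F\ge0$, let $\theta_j$ be distinct contact points, and let $A=(w_kf_{k\theta_j})$. Suppose that $A\nu=0$ for some $\nu\ne0$, and that $A\pi$ has rational entries for some positive vector $\pi$. Then there are multiplicities $n_k$ for which the probability measure $Q_a$ proportional to $\sum(\pi_j+a\nu_j)\delta(\theta_j)$ is an estimator for all small $|a|$.*

PROOF. In (a) we have $F=-D(\cdot\,;\hat Q)/n$ for every estimator $\hat Q$, and independence determines the weights from $\hat{\mathbf f}$.

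In (b) each column of $A$ sums to one. Hence $\sum\nu_j=0$ and $\sum\pi_j$ is rational, so we may assume $\sum\pi_j=1$. Choose integers with $n_k/n=(A\pi)_k$. Then $w_kf_{kQ_a}=n_k/n$, and so $D(\cdot\,;Q_a)=-nF\le0$. □

Lindsay (1983a, Section 8) obtains independence in two steps. The first is to show that there are at most $K$ contact points. The second is to show that any $K$ points of the curve are independent. Only the contact points matter, however, and the positive results below use the inequality $F\ge0$ to learn where they can lie.

## 3. The Cauchy family.

EXAMPLE. Take $y_1=-1$, $y_2=1$ and unit scales. The vectors $\mathbf f_\theta$ at $\theta=1$ and $\theta=2$ are both proportional to $(1,5)$. Thus linear independence at arbitrary points fails even with equal scales.

**THEOREM 3.1.** *In the Cauchy location family the estimator is unique, for every sample and all known scales. It has at most $K$ support points.*

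PROOF. Put $z_k=y_k+i\sigma_k$, and take $\mathbf w$ as in Lemma 2.1(a). Then

$$F(z)=1-\frac1\pi\sum_k\frac{w_k\sigma_k}{(z-z_k)(z-\bar z_k)}$$

is a rational function, with residue $-w_k/(2\pi i)$ at $z_k$.

Let $\theta_1,\dots,\theta_J$ be the contact points, let $\nu\ne0$ be a real vector, and set $R(z)=\sum\nu_j/(\theta_j-z)$. The zeroes of $F$ cancel the poles of $R^2$, and $R^2F=O(|z|^{-2})$ at infinity. Closing the contour in the upper half plane gives

$$\int_{-\infty}^\infty R(\theta)^2F(\theta)\,d\theta=-\sum_kw_kR(z_k)^2 .$$

Now $\operatorname{Im}R(z_k)=\pi\sum_j\nu_jf_{k\theta_j}$. Taking real parts, we obtain

$$\pi^2\sum_kw_k\Big(\sum_j\nu_jf_{k\theta_j}\Big)^2=\int R^2F\,d\theta+\sum_kw_k\{\operatorname{Re}R(z_k)\}^2 .\tag{3.1}$$

The integral is positive, since $R$ is real on the line and $F\ge0$. Hence $\sum\nu_j\mathbf f_{\theta_j}\ne0$. The contact vectors are therefore independent, so $J\le K$ and Lemma 2.1(a) applies. □

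Identity (3.1) is akin to the positivity of the Pick matrix in boundary interpolation.

## 4. Counting zeroes.

From here on the family is normal. Write $t_k=\sigma_k^2$, let $\varphi_t$ be the $N(0,t)$ density, and let $\varphi=\varphi_1$. Let $Z(G)$ denote the number of real zeroes of $G$, counted with multiplicity. Define

$$B_{t,a}G=tG'+(\theta-a)G=t\,e^{-(\theta-a)^2/2t}\,\{e^{(\theta-a)^2/2t}G\}' .$$

By Rolle's theorem, $B_{t,a}$ lowers the number of zeroes in any interval by at most one. For a signed measure $\mu$ of polynomial growth,

$$B_{t,a}(\varphi_t*\mu)=\varphi_t*\{(x-a)\mu\}.\tag{4.1}$$

Also, $B_{t,a}^2$ annihilates both $\varphi_t(\theta-a)$ and $\varphi_t'(\theta-a)$. Applying (4.1) once at each sign change of a nonzero $\mu$ gives the classical variation diminishing inequality (Karlin, 1968):

$$Z(\varphi_t*\mu)\le\text{the number of sign changes of }\mu.\tag{4.2}$$

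The next lemma is a version, with derivatives and multiplicities, of the heat equation counts of Carreira-Perpiñán and Williams (2003) and of Kalai, Moitra and Valiant (2010).

**LEMMA 4.1.** *Let the pairs $(y_k,t_k)$ be distinct, and let*

$$G(\theta)=a_0+\sum_{k=1}^K\{a_k\varphi_{t_k}(\theta-y_k)+b_k\varphi'_{t_k}(\theta-y_k)\},$$

*with real coefficients not all zero. Then $Z(G)\le2K$. If $a_0=0$, then $Z(G)\le2K-1$.*

PROOF. We use induction on $K$, the case of a nonzero constant being trivial. Let the least variance $t$ occur in $r$ terms. The remaining terms, together with $a_0$, equal $\varphi_t*G_1$, where $G_1$ has the same form with $K-r$ terms and variances $t_k-t$.

If all coefficients of $G_1$ vanish, then $e^{\theta^2/2t}G$ is a sum of $r$ exponentials with linear coefficients. Such a sum has at most $2r-1$ zeroes (Pólya and Szegő, 1925; Lindsay, 1983a, Lemma 8.2).

Otherwise, apply $B_{t,y_k}^2$ for each of the $r$ terms. The result is $\varphi_t*\{\prod(x-y_k)^2G_1\}$, so (4.2) gives $Z(G)\le2r+Z(G_1)$. □

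**COROLLARY 4.2.** *For arbitrary known variances there are at most $K$ contact points.*

Thus Lindsay's first step survives unequal variances. It remains to decide whether the contact vectors are independent.

## 5. Nearly equal variances.

**THEOREM 5.1.** *There is an absolute constant $c>0$ with the following property. Suppose that $\max t_k\le(1+\varepsilon)\min t_k$, and let $J$ be the number of distinct zeroes of $D(\cdot\,;\hat Q)$. If $\varepsilon J\log J\le c$, then the estimator is unique. In particular, it is unique if $\varepsilon K\log K\le c$.*

The first condition places no restriction on the sample size. We shall select $J$ well separated observations, one near each contact point, and show that the corresponding minor is positive.

Throughout the section, $F$ is as in Lemma 2.1(a), with contact points $\theta_1<\dots<\theta_J$, and $c$ is sufficiently small. We may assume $J\ge2$. After rescaling and enlarging $\varepsilon$, we have $t_k=1+\tau_k$ with $0\le\tau_k\le\varepsilon=c/(J\log J)\le\frac12$. Put

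$$\ell=1/(2\sqrt J),\qquad\lambda=6\sqrt{J\log J}.$$

Let $H_r$ be the monic Hermite polynomials for the weight $\varphi$. The facts used about them are in Szegő (1975).

**LEMMA 5.2.** *There are $J$ observations, which we relabel $y_1<\dots<y_J$, such that $y_{j+1}-y_j\ge\ell$ and $|y_j-\theta_j|\le\lambda$.*

PROOF. We first show that, for $i\le j$, the observations in $[\theta_i-\lambda,\theta_j+\lambda]$ cannot be covered by $j-i$ intervals of length $\ell$.

Suppose that they can. Double each interval about its center. By moving overlapping intervals to the right, we find a set $U$ which contains the doubled intervals and is a union of $j-i$ intervals $[a_l-\ell,a_l+\ell]$ with disjoint interiors. Put

$$P(x)=\prod(x-a_l),\qquad q(x)=P(x-\ell)P(x+\ell).$$

Then $q\le0$ on $U$, and $q\le P^2$ off $U$.

The function $F$ has at least $2(j-i)+2$ zeroes in $[\theta_i,\theta_j]$. After we apply $B_{1,a}$ at each of the $2(j-i)$ zeroes $a$ of $q$, a zero remains in that interval. We translate it to the origin. By (4.1),

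$$\int q\varphi\,dx=\sum_kw_k\,E\{q(X_k)\varphi(X_k)\},\qquad X_k\sim N(y_k,\tau_k).\tag{5.1}$$

Let $\|\cdot\|$ be the norm of $L^2(\varphi)$. Since $H_r'=rH_{r-1}$, differentiation $\partial$ has norm at most $\sqrt J$ on polynomials of degree less than $J$. The left side of (5.1) is therefore

$$\|\cosh(\ell\partial)P\|^2-\|\sinh(\ell\partial)P\|^2\ge\{(2-\cosh\tfrac12)^2-\sinh^2\tfrac12\}\|P\|^2>0.4\,\|P\|^2 .$$

For the right side we use Mehler's formula,

$$\sum_r\rho^rH_r(x)^2/r!=(1-\rho^2)^{-1/2}\exp\{\rho x^2/(1+\rho)\}.$$

With $\rho=1-1/J$ and the Schwarz inequality, it gives $P^2\varphi\le eJ\|P\|^2\varphi_{2J-1}$. A direct integration, using $\tau_k\le\frac12$, gives

$$\{E\varphi_{2J-1}(X_k)^2\}^{1/2}\le\{2\pi(2J-1)\}^{-1/2}e^{-y_k^2/4J}\le3e^{-y_k^2/6J}\varphi_{t_k+8J}(y_k).$$

By the Schwarz inequality again, the right side of (5.1) is at most

$$3eJ\|P\|^2\sum_kw_k\varphi_{t_k+8J}(y_k)\;e^{-y_k^2/6J}\Pr(X_k\notin U)^{1/2}.$$

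If $|y_k|>\lambda$, the exponential factor is at most $J^{-6}$. Otherwise $y_k$ is covered, and

$$\Pr(X_k\notin U)\le2e^{-\ell^2/8\varepsilon}=2J^{-1/(32c)}\le J^{-12}.$$

Moreover $\sum w_k\varphi_{t_k+8J}(y_k)\le1$, because $\varphi_{8J}*F\ge0$. The right side of (5.1) is thus at most $3eJ^{-5}\|P\|^2<0.3\|P\|^2$. This contradiction proves the covering statement.

Now choose $y_j$ successively as the least observation not below $b_j$, where $b_1=\theta_1-\lambda$ and $b_j=\max(\theta_j-\lambda,\ y_{j-1}+\ell)$. Suppose that $j$ is the first index for which $[b_j,\theta_j+\lambda]$ contains no observation. Let $i\le j$ be the last index with $b_i=\theta_i-\lambda$. Then the intervals $[y_l,y_l+\ell]$, $i\le l<j$, cover the observations in $[\theta_i-\lambda,\theta_j+\lambda]$, which is impossible. □

Let $V(\mathbf x)=\prod_{k<l}(x_l-x_k)$. The formula of Harish-Chandra (1957) and Itzykson and Zuber (1980), applied to total positivity by Gross and Richards (1989), states that

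$$\det[e^{x_k\theta_j}]=C_J\,V(\mathbf x)V(\boldsymbol\theta)\int\exp\Big\{\sum_kx_k\,(W\operatorname{diag}(\boldsymbol\theta)W^*)_{kk}\Big\}\,dW.\tag{5.2}$$

Here $C_J>0$ and $dW$ is Haar measure on the unitary group. It follows that

$$G(\mathbf x):=\det[\varphi(x_k-\theta_j)]=V(\mathbf x)\Psi(\mathbf x),$$

where $\Psi$ is smooth, symmetric and positive.

**LEMMA 5.3.** *If the ordered coordinates of $\mathbf x$ satisfy $|x_{(j)}-\theta_j|\le\lambda'$ for all $j$, then $|\partial\log\Psi/\partial x_k|\le\lambda'+2\sqrt J$ for all $k$.*

PROOF. By continuity we may assume that the coordinates are distinct. Write $x=x_k$, and let $z_1<\dots<z_{J-1}$ be the others. Let $U_r$ be a nonzero combination of $e^{\theta_1x},\dots,e^{\theta_{r+1}x}$ which vanishes at $z_1,\dots,z_r$. These zeroes are simple, and there are no others.

The ratio $U_r/U_{r-1}$ is smooth and vanishes at $z_r$. It takes no value $a$ twice, since $U_r-aU_{r-1}$ would then have $r+1$ zeroes. Hence its modulus decreases on $(-\infty,z_r)$.

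Let $r$ be the number of $z_i\le x+\sqrt J$. The last remark shows that $(\log|U_{J-1}|)'\le(\log|U_r|)'$ at $x$. By (5.2) in dimension $r+1$, the function $U_r/\prod_{i\le r}(x-z_i)$ is proportional to a mixture of exponentials $e^{ax}$ with $a\le\theta_{r+1}$. As a function of $x$, $\Psi$ is proportional to $e^{-x^2/2}U_{J-1}/\prod_{i<J}(x-z_i)$. Therefore

$$\frac{\partial\log\Psi}{\partial x}\le-x+\theta_{r+1}+\sum_{i>r}\frac1{z_i-x}\le-x+\theta_{r+1}+\sqrt J .$$

Since $r+1$ coordinates are at most $x+\sqrt J$, we have $\theta_{r+1}\le x+\sqrt J+\lambda'$. This gives the upper bound, and reflection gives the lower bound. □

PROOF OF THEOREM 5.1. Take $\mathbf y$ from Lemma 5.2, and let $h_k\sim N(0,\tau_k)$ be independent. By multilinearity,

$$\det[\varphi_{t_k}(y_k-\theta_j)]=E\,G(\mathbf y+\mathbf h).$$

By Lemma 2.1(a), it suffices to show that this expectation is positive.

Call a coordinate *small* if its modulus is at most $\ell/4$. Suppose that all coordinates of $\mathbf h'$ are small, so that $\mathbf y+\mathbf h'$ is increasing with gaps at least $\ell/2$. For any vector $\mathbf d$,

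$$|V(\mathbf y+\mathbf h'+\mathbf d)|\le V(\mathbf y+\mathbf h')\prod_{k<l}\Big(1+\frac{2(|d_k|+|d_l|)}{\ell\,(l-k)}\Big).$$

Along the segment between the two points, Lemma 5.3 applies with $\lambda'=\lambda+\ell/4+\max|d_k|$. Since $\max|d_k|\sum|d_k|\le\sqrt J\sum d_k^2$, we obtain

$$|G(\mathbf y+\mathbf h'+\mathbf d)|\le G(\mathbf y+\mathbf h')\exp\sum\psi(d_k),\tag{5.3}$$

where $\psi(d)=M|d|+\sqrt J\,d^2$ and $M=\lambda+\ell/4+2\sqrt J+4(1+\log J)/\ell$.

For a set $S$ of indices, let $\mathbf h^S$ be $\mathbf h$ with its coordinates in $S$ replaced by zero. Define

$$I_S=E\{G(\mathbf y+\mathbf h^S);\ h_k\text{ small for all }k\notin S\}>0,$$

$$\alpha_k=E\{e^{\psi(h_k)};\ |h_k|>\ell/4\},\qquad\beta_k=E\{e^{-\psi(h_k)};\ |h_k|\le\ell/4\}.$$

By (5.3), the event that $S$ is exactly the set of coordinates which are not small contributes at most $I_S\prod_S\alpha_k$ to $E|G|$. Applying (5.3) with $\mathbf h'=\mathbf h$ and $\mathbf d=\mathbf h^S-\mathbf h$ gives $I_S\prod_S\beta_k\le I_\emptyset$. Summing over nonempty $S$, we find

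$$E\,G(\mathbf y+\mathbf h)\ge I_\emptyset\Big\{2-\prod_k(1+\alpha_k/\beta_k)\Big\}.\tag{5.4}$$

There is an absolute constant $C$ such that $\psi(d)\le C(J\log J)d^2$ for $|d|\ge\ell/4$. For small $c$ this bound is at most $d^2/8\varepsilon$. Hence

$$\alpha_k\le e^{-\ell^2/128\varepsilon}\,Ee^{h_k^2/4\varepsilon}\le\sqrt2\,J^{-1/(512c)},\qquad\beta_k\ge\tfrac12e^{-\psi(\ell/4)}\ge\tfrac12J^{-C/64}.$$

If $c$ is small enough, then $\alpha_k/\beta_k\le1/(2J)$ for every $J\ge2$, and (5.4) is positive. □

## 6. Saturated hyperplanes.

To construct nonuniqueness we use hyperplanes with as many contact points as Corollary 4.2 allows. These are generalized Gaussian quadrature rules, and we obtain them by deformation, as is familiar in that subject (compare Barrow, 1978).

Let $J=m+1$. Take observations $y_1,\dots,y_m$ of variance 1 and one observation $y_0$ of variance $t\in(0,1]$. Prescribe the contact points $\theta_j=jL$, $0\le j\le m$, where $L\ge0$.

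Call $(\mathbf w,\mathbf y)$ *saturated* for $(L,t)$ if $\mathbf w$ is positive, the pairs $(y_k,t_k)$ are distinct, and $F$ vanishes doubly at each $\theta_j$. When $L=0$, the last condition means a zero of order $2J$ at the origin. By Lemma 4.1 there are then no further zeroes, so $F\ge0$. In particular $F(y_k)\ge0$, which gives

$$w_k\varphi_{t_k}(\theta-y_k)\le e^{-(\theta-y_k)^2/2}.\tag{6.1}$$

**LEMMA 6.1.** *For each $r\in\{0,\dots,m\}$ there is a continuous family of saturated pairs, indexed by $(L,t)\in[0,\infty)\times(0,1]$ and analytic in $L$, with $y_1<\dots<y_m$. When $t=1$, exactly $r$ of these points lie below $y_0$.*

PROOF. Saturation requires that the $2J$ successive divided differences of $F$ on $\theta_0,\theta_0,\dots,\theta_m,\theta_m$ vanish. These are analytic functions of $(L,t,\mathbf w,\mathbf y)$. A nonzero null vector of their Jacobian in $(\mathbf w,\mathbf y)$ would give a function as in Lemma 4.1, with $J$ terms, $a_0=0$, and $2J$ zeroes. So the Jacobian is nonsingular, and the projection of the solution set onto the $(L,t)$ domain is a local homeomorphism.

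The projection is also proper. Consider a sequence of solutions along which $(L,t)$ converges in the domain. The weights are bounded by (6.1). Along a subsequence, therefore, $F$ converges locally with all its derivatives, and any term with $|y_k|\to\infty$ disappears. The limit has $2J$ zeroes. By Lemma 4.1 it has $J$ distinct nonzero terms, so it is saturated.

The projection is thus a covering of a convex set, and every solution extends to a global continuous family.

At $(L,t)=(0,1)$ we have

$$e^{\theta^2/2}F=e^{\theta^2/2}-\sum w_k\varphi(y_k)e^{\theta y_k}.$$

The $J$-point Gauss–Hermite rule, with nodes $y_k$ and weights $w_k\varphi(y_k)$, is therefore a solution. Give the label 0 to its $(r+1)$st node. The assertions about order persist because observations of equal variance never meet. □

We call this family *branch $r$*. On it, let $A=(w_k\varphi_{t_k}(y_k-\theta_j))_{0\le k,j\le m}$.

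Let $u(x,s)$ be the determinant with rows $(\varphi_s(x-\theta_j))_j$ and $(\varphi(y_i-\theta_j))_j$, $1\le i\le m$, divided by $V(\boldsymbol\theta)$. Divided differences extend $u$ analytically to $L=0$. For $L>0$, $\det A$ is a positive multiple of $u(y_0,t)$.

**LEMMA 6.2.** *The function $u(\cdot,t)$ has exactly $m$ zeroes $z_1<\dots<z_m$, all simple. Fix $t$ and $r<m$. If $\det A$ does not take both signs on branch $r$ as $L$ ranges over $(0,\infty)$, then $y_0\le z_{r+1}$ at $L=0$.*

PROOF. By (4.2) the last $m$ rows are independent, also in their divided difference form at $L=0$. So $u(\cdot,s)$ is a nontrivial combination of $J$ translates of $\varphi_s$ when $L>0$. When $L=0$ it is $\varphi_s$ times a nonzero polynomial of degree at most $m$. In either case it has at most $m$ zeroes.

Since $u(\cdot,1)=\varphi_{1-t}*u(\cdot,t)$ vanishes at $y_1,\dots,y_m$, inequality (4.2) shows that $u(\cdot,t)$ has $m$ sign changes. Its zeroes are therefore simple and continuous in $(L,t)$, and its sign between consecutive zeroes does not depend on $(L,t)$.

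Each column of $A$ sums to one. By (6.1), each $\theta_j$ therefore lies within $\sqrt{2\log J}$ of some $y_k$. For large $L$ this correspondence is a bijection, and (6.1) shows that $A$ is close to a permutation matrix, uniformly in $t$. Hence $y_0$ meets none of the $z_i$ when $L$ is large.

At $t=1$ we have $z_i=y_i$. It follows that, for large $L$ and every $t$, exactly $r$ of the $z_i$ lie below $y_0$. If $y_0>z_{r+1}$ at $L=0$, then for some $L>0$ the point $y_0$ lies in the next open interval between zeroes. There $\det A$ has the opposite sign. □

## 7. Coalescing contact points.

At $L=0$ the position of $y_0$ is governed by a polynomial of degree $2m$, and the $z_i$ by a polynomial of degree $m$. The zeroes of the first spread faster as $t$ decreases. This forces a crossing.

**THEOREM 7.1.** *If $t<1$ and $J>48/(1-t)$, then on some branch $\det A$ takes both signs as $L$ ranges over $(0,\infty)$.*

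PROOF. Put $\tau=1/t-1$, and let $T=\exp(-\tau\partial^2/2)$ act on polynomials. We need three properties of $T$.

(i) $T$ preserves the degree $N$ and the sum of the zeroes, and it adds $\tau N(N-1)$ to the sum of their squares. This follows from the three leading coefficients.

(ii) $T$ preserves the property of having only real zeroes, since it is a limit of products of operators $1\pm a\partial$. Two real polynomials have real, weakly interlacing zeroes if and only if all their nonzero real linear combinations have only real zeroes (the Hermite–Kakeya–Obreschkoff theorem; see Dedieu, 1992). So $T$ also preserves weak interlacing.

(iii) If $q$ has only real zeroes, raising one of them lowers no ordered zero of $Tq$. Indeed, the two images interlace by (ii), and (i) fixes the direction.

*The position of $y_0$.* Work on branch $r$ at $L=0$. Put $\xi=y_0/t$ and $p(x)=\prod_{i=1}^m(x-y_i)$. We have

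$$e^{\theta^2/2}\varphi_t(x-\theta)=\varphi_t(x)\exp(\theta x/t-\tau\theta^2/2).\tag{7.1}$$

For any polynomial $q$, applying $q(\partial/\partial\theta)$ to (7.1) at $\theta=0$ gives $\varphi_t(x)(Tq)(x/t)$.

The function $u(x,s)$ arises in this way from $e^{\theta^2/2}\varphi_s(x-\theta)$, with one polynomial $q$ of degree at most $m$ serving for all $s$. Setting $s=1$ shows that $q$ is proportional to $p$. Thus $\zeta_i=z_i/t$ are the zeroes of $Tp$.

Next apply $p^2(\partial/\partial\theta)$ at the origin to $e^{\theta^2/2}F$, which vanishes there to order $2m+2$. This gives

$$w_0\varphi_t(y_0)\,T(p^2)(\xi)=\int p^2\varphi\,dx>0.$$

So $\xi$ never meets the zeroes $\eta_1\le\dots\le\eta_{2m}$ of $T(p^2)$ as $t$ varies. At $t=1$ these zeroes are the $y_i$, each taken twice. Consequently, for $r\ge1$ and all $t$,

$$\eta_{2r}<\xi.\tag{7.2}$$

*Comparison of the branches.* Let $h_1<\dots<h_J$ be the zeroes of $H=H_J$, and let $F_1$ be the function (2.1) of the Gauss–Hermite solution. Then

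$$F-F_1=\varphi*\mu-w_0\varphi_t(\cdot-y_0),$$

where $\mu\neq0$ is the sum of $m+1$ positive masses at the $h_i$ and $m$ negative masses at $y_1,\dots,y_m$.

The difference $F-F_1$ has at least $2m+2$ zeroes. Apply $B_{t,y_0}^2$, and then use (4.2) with variances $t$ and $1-t$. It follows that $\mu$ has at least $2m$ sign changes. Hence $h_i<y_i<h_{i+1}$ for $1\le i\le m$.

The pairs $(p,H)$, $(p^2,pH)$ and $(pH,H^2)$ therefore interlace, and by (ii) so do their images under $T$. The zeroes of $TH$ are $\sqrt{1+\tau}\,h_i$. Let $e_1\le\dots\le e_{2J}$ be the zeroes of $T(H^2)$, which do not depend on the branch. Interlacing gives

$$e_i\le\eta_i,\qquad\zeta_i\le\sqrt{1+\tau}\,h_{i+1}.\tag{7.3}$$

*Conclusion.* Suppose that $\det A$ takes both signs on no branch. Then Lemma 6.2, (7.2) and (7.3), applied on branch $r$, give

$$e_{2r-1}\le e_{2r}\le\sqrt{1+\tau}\,h_{r+2},\qquad1\le r\le J-2.$$

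Sum the squares of the positive parts. Both sets of zeroes are symmetric about the origin, and only the four largest $e_i$ are omitted. Hence

$$\tfrac12\sum e_i^2\le(1+\tau)\sum h_i^2+4e_{2J}^2 .$$

Here $\sum h_i^2=J(J-1)$, and (i) gives $\frac12\sum e_i^2=J(J-1)+\tau J(2J-1)$. The inequality thus reads $\tau J^2\le4e_{2J}^2$.

By (iii), $e_{2J}$ is at most the largest zero of

$$T\{(x-h_J)^{2J}\}=\tau^JH_{2J}\big((x-h_J)/\sqrt\tau\big).$$

The zeroes of $H_N$ are less than $2\sqrt N$. Therefore

$$e_{2J}^2\le4J(1+\sqrt{2\tau})^2\le12J(1+\tau).$$

It follows that $J\le48(1+\tau)/\tau=48/(1-t)$, contrary to the hypothesis. □

## 8. Nonuniqueness of the estimator.

A singular matrix $A$ already gives nonuniqueness for a likelihood with real weights $n_k$. One further observation will allow the weights to be integers.

**THEOREM 8.1.** *For every $\varepsilon>0$ there is a univariate normal sample, with ties allowed, which has the following properties.*

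(a) *It has $K\le50(1+1/\varepsilon)$ distinct observations. One has variance 1, and the others have variance $1+\varepsilon$.*

(b) *It has a nondegenerate segment of estimators, each with $K$ support points.*

(c) *Along that segment, the posterior mean of $\theta$ is nonconstant at every observation of variance $1+\varepsilon$.*

PROOF. By rescaling we may use the variances $t=1/(1+\varepsilon)$ and 1. Let $J$ be the least integer exceeding $48/(1-t)=48(1+1/\varepsilon)$, and put $K=J+1$. This satisfies the bound in (a). Take the branch given by Theorem 7.1. Since $\det A$ is analytic in $L$, it changes sign at an isolated zero $L_0>0$.

*A distant observation.* Add a contact point $\theta_J=1/b$ and an observation $y_J$ of variance 1. Consider the $2K$ equations $F(\theta_j)=F'(\theta_j)=0$ in the old unknowns together with $w_J$ and $y_J-1/b$.

As $b\downarrow0$, the terms which couple the old and new points vanish, with all their derivatives in the unknowns. At $b=0$ the new equations have the nondegenerate solution $w_J=\sqrt{2\pi}$, $y_J-1/b=0$. The implicit function theorem therefore gives a solution which is continuous in $(L,b)$ near $(L_0,0)$, for $b\ge0$. When $b>0$, Lemma 4.1 shows that $F\ge0$.

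From now on $A$ denotes the enlarged $K\times K$ matrix. At $b=0$ it is the direct sum of the old matrix and the number 1.

*Left null vectors.* Suppose that $b>0$ and $\mathbf v^{\mathsf T}A=0$, with $\mathbf v\ne0$. Then $\sum v_kw_k\varphi_{t_k}(\theta-y_k)$ has $K$ zeroes. If $v_0=0$, inequality (4.2) allows at most $K-2$ zeroes. If some other entry vanishes, applying $B^2_{t,y_0}$ and then (4.2) allows at most $2+(K-3)$. Hence every entry of $\mathbf v$ is nonzero, and the left null space has dimension one. The same argument applies to the old $J\times J$ matrix.

Thus $A$ has rank $K-1$ on the set $\Sigma=\{(L,b):\det A=0\}$. The left null vector with $v_0=1$ is continuous on $\Sigma$, and $v_J=0$ if and only if $b=0$.

*Rational frequencies.* Take a small rectangle $|L-L_0|\le L_1$, $0\le b\le b_1$, such that $\det A$ has opposite signs on the two vertical sides and vanishes on the bottom side only at $L_0$. The closed set $\Sigma$ separates the vertical sides. It therefore contains a connected subset $\Sigma_0$ of the rectangle which joins $(L_0,0)$ to the top side. The null vectors $\mathbf v^0$ and $\mathbf v^1$ at these two ends are not proportional, because only the first has $v_J=0$.

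Let $\mathbf p^0=A(L_0,0)\mathbf 1$, so that $\langle\mathbf v^0,\mathbf p^0\rangle=0$. The open set

$$\{\mathbf p:\ \langle\mathbf v^0,\mathbf p\rangle\langle\mathbf v^1,\mathbf p\rangle<0\}$$

has $\mathbf p^0$ in its closure. Choose a rational $\mathbf p$ in this set, close to $\mathbf p^0$. By connectedness, $\langle\mathbf v,\mathbf p\rangle=0$ at some point of $\Sigma_0$, and $b>0$ there.

At that point $\mathbf p$ lies in the range of $A$. Hence $A\pi=\mathbf p$ for

$$\pi=\mathbf 1+A^+(\mathbf p-A\mathbf 1),$$

where $A^+$ is the Moore–Penrose inverse. Since the rank is constant on $\Sigma$, $A^+$ is bounded there near $(L_0,0)$. So $\pi$ is positive if the rectangle is small and $\mathbf p$ is close to $\mathbf p^0$. Lemma 2.1(b) now gives (b).

For (c), let $A\nu=0$ with $\nu\neq0$. The function $\sum\nu_j\varphi(x-\theta_j)$ vanishes at the $K-1$ points $y_1,\dots,y_J$, and by (4.2) these zeroes are simple. At such a point the posterior mean is

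$$y_k+(\varphi*Q_a)'(y_k)/(\varphi*Q_a)(y_k).$$

The denominator does not depend on $a$, while the numerator does. □

**COROLLARY 8.2.** (a) *Let the known variances be restricted to a nonempty set $\mathcal T\subset(0,\infty)$. The normal estimator is unique for every sample if and only if $\mathcal T$ is a single point.*

(b) *Let $K(\varepsilon)$ be the least number of distinct observations in a normal sample which has variances in $[1,1+\varepsilon]$ and more than one estimator. There is an absolute constant $c'>0$ such that*

$$\frac{c'}{\varepsilon\log(1/\varepsilon)}\le K(\varepsilon)\le\frac{75}{\varepsilon},\qquad0<\varepsilon\le\tfrac12 .$$

PROOF. Part (a) follows from Theorem 8.1 and the case $\varepsilon=0$ of Theorem 5.1. In (b), the upper bound comes from Theorem 8.1. Theorem 5.1 gives $K(\varepsilon)\log K(\varepsilon)>c/\varepsilon$, and inserting the upper bound in the logarithm gives the lower bound. □

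REMARK. The samples of Theorem 8.1 lie in a Lebesgue null set, as Wang's theorem requires, and the proof gives no bound on their multiplicities. We do not know whether the logarithm in Corollary 8.2 is needed. Nor do we know which of the Student families between the Cauchy and the normal share the property of Theorem 3.1.
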